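# The Price of Resolution in Indirect Query Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with multi-resolution feedback, a query returns a noisy average of the objective over a window, and narrow windows cost more than wide ones. We ask how many queries of width $\delta$ it takes to synthesize one smooth local average at a finer scale $h$. For the uniform window on *any* convex body in $\mathbb R^d$, the answer has exact order $(\delta/h)^{2d}$, whatever the shape. This determines the optimal simple regret, without logarithmic gaps, for every monotone cost function and every Matérn prior of smoothness $\nu>2$. In particular, $T$ queries that never zoom in achieve the rate $T^{-(\nu-1)/(\nu+d)}$. Gaussian windows and dyadic tree searches cannot do this, and for non-adaptive designs the rate does depend on the shape.

## 1 Introduction

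Bayesian optimization (BO) uses a prior on an unknown function $f$ to choose measurements that reveal its maximizer. Zhang et al. (2024) introduced *Indirect Query Bayesian Optimization (IQBO)*, in which each measurement is a noisy conditional expectation of $f$. In their multi-resolution example, the agent chooses the location and width of an averaging window, and pays more for a narrower one.

Their analysis assumes that queries can concentrate arbitrarily tightly around the maximizer, and their multi-resolution policies shrink the window over time. They bound the regret of the queried averages and leave the simple regret of the recommended point open. In applications, however, fine queries may be very expensive or forbidden. This raises a prior question: *at what price does a fine query stop being worth buying, because coarse queries can do the same job?*

Deconvolution theory suggests that the answer should depend on the shape of the window. The Fourier transform of a ball decays like $|\omega|^{-(d+1)/2}$, while that of a cube decays like $|\omega|^{-d}$ in most directions. For a general convex body there is no single decay rate, and the zeros are hard to locate. We show that the answer is nevertheless the same for all convex bodies.

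The **contributions** of this paper are the following.
1) We prove a sharp inversion theorem for translates and dilates of an arbitrary convex window, with no regularity assumption on its boundary (Theorem 5.4).
2) We find the optimal simple regret for every monotone cost (Theorem 5.7). For uniform windows with cost $\delta^{-\tau}$, zooming in improves the rate if and only if $\tau<2d$.
3) We show that dyadic tree searches and Gaussian windows are polynomially worse above this threshold (Theorem 5.8).
4) We show that independence of shape requires adaptivity, and that an optimal policy without zooming must put the *edges* of its windows on the maximizer (Theorem 5.9).

## 2 Problem Setup and Motivations

The objective $f$ is defined on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and we view it as a periodic function on $\mathbb R^d$. Fix a known probability density $p$, the *window*. A query $a=(\xi,\delta)\in\mathbb R^d\times(0,2]$ costs $\lambda(\delta)$ and returns
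$$z=g_f(a)+\epsilon,\qquad g_f(\xi,\delta)=\int f(\xi+\delta x)\,p(x)\,dx,$$
with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$.

**Definition 2.1 (Convex window).** A *convex window of order* $\alpha\ge0$ is a density $p$ that vanishes outside a convex body $K$ and satisfies two conditions.

- (W1) $p^{1/\alpha}$ is concave on $K$. For $\alpha=0$ this means that $p$ is constant on $K$.
- (W2) There is $L$ such that, for each $x\in\mathbb R^d$, some polynomial $P_x$ of degree less than $\alpha$ satisfies $|p(x+u)-P_x(u)|\le L|u|^\alpha$ for all $u$. For $\alpha=0$ this means $P_x=0$ and $p\le L$.

The uniform density on any convex body has order $0$. The density proportional to $(1-|x|^2)_+^\alpha$ has order $\alpha$. We write
$$\beta=d+\alpha,$$
and fix $\kappa$ such that $K$ has diameter at most $\kappa$ and contains a ball of radius $1/\kappa$.

**Motivation: A Resolution Floor.** A sensor may have a minimum footprint, or a data holder may release averages only over large regions. We call $\lambda=\infty$ on $(0,1)$ and $\lambda=1$ on $[1,2]$ the *coarse model*. Some freedom in $\delta$ is necessary: if $p$ is uniform on a unit cube and $\delta=1$, then $g_f$ is just the mean of $f$.

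**Motivation: Priced Resolution.** The *power model* $\lambda(\delta)=\max(1,\delta^{-\tau})$, with $\tau\ge0$, interpolates between free resolution and the coarse model.

**Evaluation Metric.** A policy with budget $B$ makes adaptive, possibly randomized queries of total cost at most $B$, and then recommends a point $\hat x$. In the coarse model we write $T$ for $B$.

**Definition 2.2 (Simple regret).** Let $r_f(x)=\max f-f(x)$ and $r_B=r_f(\hat x)$. The rate of a class of policies is *at best* $\varepsilon_B$ if there is $c>0$ such that, for all large $B$, every policy in the class has $\mathbb P(r_B\ge c\varepsilon_B)\ge1/3$. The *optimal rate* is $\varepsilon_B$ if, in addition, some policy in the class has $r_B=O_{\mathbb P}(\varepsilon_B)$. Probabilities include the draw of $f$.

**Assumption 2.3.** The function $f$ is a centered Gaussian process with covariance $\sum_{\omega\in2\pi\mathbb Z^d}S(\omega)e^{i\omega\cdot(x-x')}$, where $S(\omega)\asymp(1+|\omega|)^{-2\nu-d}$ and $\nu>2$.

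This includes the periodic Matérn priors with twice differentiable paths, such as Matérn-$5/2$.

**Assumption 2.4.** The cost $\lambda:(0,2]\to[1,\infty]$ is nonincreasing and equals $1$ on $[1,2]$.

We write $\hat p(\omega)=\int e^{i\omega\cdot x}p(x)\,dx$. The operator $m(hD)$ multiplies $e^{i\omega\cdot x}$ by $m(h\omega)$. Fix a smooth even $\psi:\mathbb R^d\to[0,1]$, compactly supported in $\{|\omega|<2\}$ and equal to $1$ on $\{|\omega|\le1\}$. Then $f_h=\psi(hD)f$ is $f$ seen at resolution $h$. A scale is *dyadic* if it belongs to $\{1/2,1/4,\dots\}$. Positive constants $c,C$ may change from line to line and never depend on $h$, $\delta$ or $B$.

## 3 Background and Related Work

**Integrated and Multi-fidelity Feedback.** Zhang, Tsuchida and Ong (2022) study tree search with averaged rewards, and Zhang et al. (2024) add resolution-dependent costs. Multi-fidelity methods (Kandasamy et al. 2017; Fiegel, Gabillon and Valko 2020) use a cheap query as an approximation of an expensive one. Here the bias of cheap queries is cancelled exactly, and the cost is paid in variance.

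**Zeroth-order Optimization.** For strongly convex functions of smoothness $\nu$, Polyak and Tsybakov (1990) obtain the rate $T^{-(\nu-1)/\nu}$ from direct queries, using randomized kernel estimates of the gradient. The closest result to ours is by Akhavan, Louati and Tsybakov (2026). They prove the minimax rate $T^{-(\nu-1)/(\nu+k)}$ when one observes a $k$-fold antiderivative of the objective along one coordinate. For $d=1$, an interval average is a scaled difference of two values of an antiderivative, and our coarse-model exponent equals theirs with $k=1$. A general convex window has no such inversion formula, and constructing one is our main task. Following a global pilot estimate by local refinement is standard; see Belitser, Ghosal and van Zanten (2012).

**Deconvolution and Convex Bodies.** Using several window sizes to avoid Fourier zeros is classical (Zalcman 1972; Casey and Walnut 1994; Pensky and Sapatinas 2009). Brandolini, Colzani and Travaglini (2025) bound dilation averages of $|\hat p|^2$ from below for uniform windows on smooth convex bodies of finite type. Such $L^2$ bounds govern non-adaptive estimation. Adaptive queries are governed by the $L^1$ norm of the inverting kernel, for which we know of no earlier sharp bound covering all convex bodies.

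Our proof borrows exponential tilting from Klartag (2006), the slow variation of tilted covariances from Bubeck and Eldan (2015), and partitions of unity for slowly varying metrics from Hörmander (1983, §1.4). For a ball, the resulting decomposition resembles that of Seeger, Sogge and Stein (1991).

## 4 Methods

We first show how to imitate a fine query, and then use the imitation inside a Newton search.

### 4.1 Synthetic Queries

Call $m$ *admissible* if it is smooth, compactly supported in $\{|\omega|<2\}$, not identically zero, and satisfies $m(-\omega)=\overline{m(\omega)}$. For $0<h\le1$, Theorem 5.4 constructs a real function $w_{m,h}$ on $\mathbb R^d\times[1,2]$ with $\|w_{m,h}\|_1\le Ch^{-\beta}$ and
$$\iint w_{m,h}(\xi,t)\,e^{i\omega\cdot\xi}\,\hat p(t\omega)\,d\xi\,dt=m(h\omega)\qquad\text{for all }\omega\in\mathbb R^d.\tag{1}$$

> **Algorithm 1: Synthetic query $\mathrm{SQ}(m,h,\delta,x)$, for $h\le\delta\le1$**
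> 1. Set $w=w_{m,h/\delta}$ and draw $(\xi,t)$ with density $|w|/\|w\|_1$.
> 2. Query $(x+\delta\xi,\delta t)$ and observe $z$.
> 3. Return $Y=\|w\|_1\operatorname{sign}(w(\xi,t))\,z$.

One call costs at most $\lambda(\delta)$ and satisfies
$$\mathbb E[Y\mid f]=m(hD)f(x),\qquad \mathbb E[Y^2\mid f]\le C(\delta/h)^{2\beta}(\|f\|_\infty^2+\sigma^2).\tag{2}$$
The identity follows from (1) for trigonometric polynomials, and for continuous $f$ by uniform approximation.

### 4.2 Synthetic Newton Search

By (2), averaging about $(\delta/h)^{2\beta}$ calls gives one observation at resolution $h$ with bounded variance. The *effective cost* of resolution $h\le1$ is therefore
$$\bar\lambda(h)=\inf_{0<\delta\le2}\lambda(\delta)\max(1,\delta/h)^{2\beta}.$$
The infimum can be restricted to $\delta\in[h,1]$. For large $B$, let $h_B$ be the smallest dyadic $h$ with $h^{-2\nu}\bar\lambda(h)\le B$. Since $\bar\lambda(h/2)\le4^\beta\bar\lambda(h)$,
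$$h_B^{-2\nu}\bar\lambda(h_B)\le B\le4^{\nu+\beta}h_B^{-2\nu}\bar\lambda(h_B).\tag{3}$$
Set $\gamma=\min(1,\nu-2)/2$, $\theta=1/(d+\beta+2)$ and $J=\lceil\nu/(\theta\gamma^2)\rceil$.

> **Algorithm 2: Synthetic Newton search**
> 1. Set $h=h_B$ and $k=h^\theta$. Choose $\delta\in[h,1]$ with $\lambda(\delta)(\delta/h)^{2\beta}\le2\bar\lambda(h)$.
> 2. Draw $n_0=\lfloor B/2\rfloor$ independent uniform points $U_t\in\mathbb T^d$ and call $Y_t=\mathrm{SQ}(\psi,k,1,U_t)$. Form
> $$\tilde f(x)=\frac1{n_0}\sum_tY_t\sum_{\omega\in2\pi\mathbb Z^d,\ |\omega|<2/k}e^{i\omega\cdot(x-U_t)}.$$
> 3. Let $x_0$ maximize $\tilde f$, and set $H=\nabla^2\tilde f(x_0)$. If $H$ is singular, return $x_0$.
> 4. For $j=0,\dots,J-1$, set $x_{j+1}=x_j-H^{-1}G_j$. Coordinate $l$ of $G_j$ is $h^{-1}$ times the mean of $n=\lfloor B/(2Jd\lambda(\delta))\rfloor$ calls to $\mathrm{SQ}(i\omega_l\psi,h,\delta,x_j)$.
> 5. Return $x_J$.

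The total cost is at most $B$, and the number of adaptive rounds does not grow with $B$.

## 5 Theoretical Analysis

This section states the results in the order in which they are used. All proofs are in the Appendix.

### 5.1 Synthesis of Fine Queries

We cannot obtain (1) by dividing by $\hat p$, which oscillates and may vanish. The first lemma lets a mixture of dilations turn the Fourier transform into an approximate Laplace transform, which is positive.

**Lemma 5.1.** For all $R,N,\varepsilon>0$ there is a complex $\chi\in C_c^\infty((1,2))$ such that $\mathcal E(s)=\int\chi(t)e^{-its}dt$ satisfies
$$|\mathcal E(s)-e^{-s}|\le\varepsilon(1+R+s)^{-N}\qquad\text{for all }s\ge-R.$$

Let $v_\omega$ and $A_\omega^2$ be the mean and covariance of the density proportional to $e^{\omega\cdot x}p(x)$, with $A_\omega$ symmetric and positive definite. Define the ellipsoids
$$\mathcal D(\omega,s)=\{\omega+A_\omega^{-1}u:|u|<s\}.$$

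**Lemma 5.2.** Assume (W1). There is $s_0>0$, depending only on $d$, such that:

(a) If $\omega'\in\mathcal D(\omega,s_0)$, then $\frac12|A_\omega z|\le|A_{\omega'}z|\le2|A_\omega z|$ for all $z$.

(b) If $h\le1$ and $|\omega|\le2/h$, then $\|A_\omega^{-1}\|\le C/h$ and $p(v_\omega)\ge ch^\alpha$. These constants depend only on $d,\alpha,\kappa$.

Dilating the window about $v_\omega$ now gives a transform that can be inverted on $\mathcal D(\omega,s_0)$.

**Lemma 5.3.** Assume (W1). There is $\chi\in C_c^\infty((1,2))$, depending only on $d$ and $\alpha$, such that for every $\omega$ the function
$$W_\omega(\omega')=\int\chi(t)\,e^{-it\omega'\cdot v_\omega}\,\hat p(t\omega')\,dt$$
satisfies
$$W_\omega(\omega+A_\omega^{-1}u)=p(v_\omega)\det(A_\omega)\,V_\omega(u).$$
Here $|V_\omega|\ge c$ on $\{|u|<s_0\}$, and every derivative of $V_\omega$ is bounded there. The bounds depend only on $d$, $\alpha$ and the order of the derivative.

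For a uniform window, inverting $W_\omega$ thus costs about $1/\det A_\omega$, which is proportional to the *volume* of the ellipsoid on which the inversion works. The shape of $K$ determines the shapes of these ellipsoids. Their total volume is that of the frequency ball they cover, of order $h^{-d}$.

**Theorem 5.4 (Sharp inversion for every convex window).** Let $m$ be admissible and $0<h\le1$. Under (W1), equation (1) has a real solution with
$$\|w_{m,h}\|_1\le Ch^{-d-\alpha},$$
where $C$ depends only on $d,\alpha,\kappa,m$. Under (W2), every integrable solution has norm at least $ch^{-d-\alpha}$.

### 5.2 Optimal Simple Regret

Let $f_\circ$ be the part of the Fourier series of $f$ with $|\omega|\le1/h$. Let $x_*,x_\circ,x_h$ be maximizers of $f,f_\circ,f_h$.

**Lemma 5.5.** The following hold, with limits taken as $h\to0$.

(a) Almost surely $\nabla^2f$ is $\gamma$-Hölder. Both $\|f-f_h\|_{C^2}$ and $\|f-f_\circ\|_{C^2}$ are $O_{\mathbb P}(h^\gamma)$.

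(b) There is an almost surely finite $\Gamma$ with $r_f(x)\ge|x-x_*|^2/\Gamma$ for all $x$. For small $h$, the point $x_\circ$ is almost surely unique and is uniform on $\mathbb T^d$.

(c) If $F_1,F_2\to f$ in $C^2$ in probability, their maximizers satisfy
$$|x_{F_1}-x_{F_2}|\le O_{\mathbb P}(1)\,|\nabla(F_2-F_1)(x_{F_1})|$$
with probability tending to one.

(d) Both $|x_*-x_\circ|$ and $|x_h-x_\circ|$ are $O_{\mathbb P}(h^{\nu-1})$.

For lower bounds we hide a perturbation at $x_\circ$. Fix a real even Schwartz function $\phi$ on $\mathbb R$ with $\phi(0)=1$, whose Fourier transform is nonnegative and supported in $[-1,1]$. Put $\varphi_\vartheta(s)=\frac{d}{ds}[\sin(\pi s+\vartheta)\phi(s)]$. For dyadic $h$ and $0<\eta\le1$, set $\vartheta=\pi x_{\circ,1}/h$ and
$$\Phi(z)=\varphi_\vartheta(z_1)\prod_{l=2}^d\varphi_0(z_l),\qquad b(x)=\eta h^\nu\sum_{n\in\mathbb Z^d}\Phi\Big(\frac{x-x_\circ-n}{h}\Big).\tag{4}$$

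**Lemma 5.6.** There are $\eta_0,h_0,c_0>0$, depending only on the prior, with the following property. Let $h\le h_0$ be dyadic and let $\eta\le\eta_0$. For any window, if the queries $a_t$ of a policy run on $f$ satisfy
$$\mathbb E\sum_tg_b(a_t)^2\le\sigma^2/25,$$
then $\mathbb P(r_B>c_0\eta^2h^{2\nu-2})\ge1/3$.

**Theorem 5.7 (Optimal simple regret).** For every convex window and every cost satisfying Assumption 2.4, the optimal rate is $h_B^{2\nu-2}$, and Algorithm 2 attains it. In the power model and the coarse model, respectively, this rate is
$$B^{-\frac{2\nu-2}{2\nu+\min(\tau,\,2\beta)}}\qquad\text{and}\qquad T^{-\frac{\nu-1}{\nu+\beta}}.$$

Thus queries with $\delta<1$ improve the rate exactly when $\tau<2\beta$. The lower bound uses only compact support and (W2). Taking $\alpha=0$ shows that no bounded, compactly supported window, convex or not, has a better rate than a uniform convex one.

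### 5.3 Regret of Restricted Policies

Two natural ways of taking multi-resolution measurements lose the cap on the price of resolution.

**Theorem 5.8 (Trees and Gaussian windows).** In the power model, the rate is at best $B^{-(2\nu-2)/(2\nu+\tau)}$ in each of these cases:

(a) Every query is the average over a cell of the dyadic partition of $[0,1)^d$, where a cell of side $\delta$ costs $\lambda(\delta)$.

(b) The window is the standard Gaussian density.

In the coarse model, the rate with a Gaussian window is at best $(\log T)^{1-\nu}$.

Part (a) holds for any acquisition function. It applies to the tree search of Zhang et al. (2024) when its windows are the dyadic cells.

**Theorem 5.9 (Edges and adaptivity).** Consider the coarse model with $p$ uniform on a convex body $K$, so that $h_T\asymp T^{-1/(2\nu+2d)}$.

(a) Suppose a policy attains $r_T=O_{\mathbb P}(h_T^{2\nu-2})$. Then there are $c,C>0$ such that, for all large $T$, the expected number of queries whose boundary $\xi_t+\delta_t\partial K$ passes within torus distance $Ch_T$ of $x_*$ is at least $cT$.

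(b) For non-adaptive designs the rate is at best $T^{-(2\nu-2)/(2\nu+2d+1)}$. This is the optimal non-adaptive rate if $K$ is a ball. If $K$ is an axis-parallel cube, the non-adaptive rate is at best $T^{-(2\nu-2)/(2\nu+3d)}$.

## 6 Example

For the Matérn-$5/2$ prior in dimension two, the theorems give the following rates.

| Feedback | Rate |
|---|---|
| Free resolution | $T^{-3/5}$ |
| Coarse, uniform on any convex body | $T^{-1/3}$ |
| Coarse, Epanechnikov window ($\alpha=1$) | $T^{-3/11}$ |
| Coarse, disc, non-adaptive | $T^{-3/10}$ |
| Coarse, square, non-adaptive | at best $T^{-3/11}$ |
| Coarse, Gaussian window | at best $(\log T)^{-3/2}$ |

Windows with the same mean and covariance can therefore give polynomial or only logarithmic convergence.

## 7 Conclusion

Coarse convex windows can replace fine queries at an exchange rate whose order does not depend on their shape. This rate determines the optimal simple regret of multi-resolution IQBO for every monotone cost. Our regret results assume a known window, a periodic domain and $\nu>2$, and the upper bounds hold in probability. Lemma 5.1 is proved by duality, so the constants are not explicit and may be large.

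## Appendix

### A.1 Proof: Synthesis of Fine Queries

We use a standard fact (Lovász and Vempala 2007, §5; Kim and Samworth 2016, Theorem 2). There are $\ell,M>0$, depending only on $d$, such that every log-concave density $q$ with mean zero and identity covariance satisfies
$$q(y)\le Me^{-\ell|y|}\ \text{ for all }y,\qquad q(y)\ge1/M\ \text{ for }|y|\le\ell.\tag{5}$$

**Proof of Lemma 5.1.** Put $\varpi(s)=(1+R+s)^N$. Since $\varpi(s)e^{-s}$ belongs to $C_0([-R,\infty))$, it suffices to show that the functions $\varpi\mathcal E$ are dense in that space. By Hahn–Banach, we must show that a finite complex measure $\mu$ on $[-R,\infty)$ annihilating all of them is zero.

Take $\chi_0\in C_c^\infty((-\frac14,\frac14))$, with transform $\mathcal E_0$, and set
$$Z(t)=\int e^{-its}\mathcal E_0(s)\varpi(s)\,d\mu(s).$$
This function is continuous on $\{\operatorname{Im}t\le0\}$ and holomorphic in its interior. Testing $\mu$ against translates of $\chi_0$ shows that $Z=0$ on $(\frac54,\frac74)$. Schwarz reflection gives $Z\equiv0$, so the finite measure $\mathcal E_0\varpi\mu$ vanishes. For each $s$, some choice of $\chi_0$ has $\mathcal E_0(s)\ne0$. Hence $\mu=0$. ∎

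**Proof of Lemma 5.2.** Condition (W1) implies that $p$ is log-concave and that
$$p((1-s)x+sx')\ge(1-s)^\alpha p(x)\qquad(x,x'\in K,\ 0\le s<1).\tag{6}$$
Fix $\omega$ and drop it from subscripts. Let $K'=A^{-1}(K-v)$ and $\tilde p(y)=p(v+Ay)/p(v)$. In the coordinate $y=A^{-1}(x-v)$, the tilted density is
$$q(y)=q(0)\,e^{A\omega\cdot y}\,\tilde p(y),$$
and it satisfies (5). In particular, $K'$ contains the ball $\{|y|\le\ell\}$.

For $y\in K'$, inequality (6) gives $\tilde p(y/2)\ge2^{-\alpha}$. Applying (5) at $y/2$ and at $0$ yields
$$A\omega\cdot y\le R-\ell|y|\quad(y\in K'),\qquad R:=2\log(2^\alpha M^2).\tag{7}$$
For $y\ne0$, the origin is a convex combination of $y$ and $-\ell y/|y|$, with weight $\ell/(\ell+|y|)$ on $y$. Thus (6) also gives
$$\tilde p(y)\le(1+|y|/\ell)^\alpha.\tag{8}$$

(a) Tilting by $\omega'=\omega+A^{-1}u$ gives $y$ a density proportional to $e^{u\cdot y}q(y)$. By (5), its covariance $\Sigma$ satisfies $\|\Sigma-I\|\le C|u|$ for $|u|\le\ell/2$. Since $A_{\omega'}^2=A\Sigma A$, a sufficiently small $s_0\le\ell/2$ works.

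(b) For $x\in K$, the point $y=hA^{-1}(x-v)$ lies in $K'$, and $|A\omega\cdot y|=h|\omega\cdot(x-v)|\le2\kappa$. By (7), $|y|\le C$. Hence $|A^{-1}(x-v)|\le C/h$ on $K$. Since $K$ contains a ball of radius $1/\kappa$, we get $\|A^{-1}\|\le C/h$.

Finally, choose $x\in K$ with $p(x)\ge1/\operatorname{vol}K\ge c$. By (8), $p(x)/p(v)\le Ch^{-\alpha}$. ∎

**Proof of Lemma 5.3.** Keep the preceding notation. By Fubini, $W_\omega(\omega')=\int\mathcal E(\omega'\cdot(v-x))p(x)\,dx$. The stated factorization therefore holds with
$$V(u)=\int_{K'}\mathcal E(s(y,u))\,\tilde p(y)\,dy,\qquad s(y,u)=-(A\omega+u)\cdot y.$$
For $|u|<s_0$ and $y\in K'$, inequality (7) gives
$$1+R+s(y,u)\ge1+\ell|y|/2.\tag{9}$$
If $\mathcal E(s)$ is replaced by $e^{-s}$, the integral becomes $q(0)^{-1}\int e^{u\cdot y}q(y)\,dy$. This is at least $1/M$, by Jensen's inequality and (5).

Apply Lemma 5.1 with $N=d+\alpha+1$. By (8) and (9), the replacement changes the integral by at most
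$$\varepsilon\int_{\mathbb R^d}(1+\ell|y|/2)^{-N}(1+|y|/\ell)^\alpha\,dy.$$
Choose $\varepsilon=\varepsilon(d,\alpha)$ so that this is at most $1/(2M)$. Then $|V|\ge1/(2M)$.

A derivative of $V$ of order $j$ is bounded by $\int_{K'}|y|^j|\mathcal E^{(j)}(s(y,u))|\tilde p(y)\,dy$. Since $\mathcal E$ is a fixed Schwartz function, (8) and (9) bound this uniformly. ∎

**Proof of Theorem 5.4.** *Covering.* Let $\Omega=\{|\omega|\le2/h\}$. By Lemma 5.2(b), every $\mathcal D(\omega,s_0)$ with $\omega\in\Omega$ lies in the ball of radius $C/h$ about the origin. Choose a maximal family $\omega_j\in\Omega$ for which the sets $\mathcal D(\omega_j,s_0/20)$ are disjoint. It is finite because $\|A_\omega\|\le\kappa$. Write $A_j,v_j,W_j,V_j$ for the objects at $\omega_j$. Comparing volumes gives
$$\sum_j(\det A_j)^{-1}\le Ch^{-d}.\tag{10}$$

For $\omega\in\Omega$, the set $\mathcal D(\omega,s_0/20)$ meets some $\mathcal D(\omega_j,s_0/20)$. Two uses of Lemma 5.2(a) give $|A_jz|\le4|A_\omega z|$, and hence $|A_j(\omega-\omega_j)|<s_0/4$. So the sets $\mathcal D(\omega_j,s_0/4)$ cover $\Omega$.

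Suppose $\omega\in\mathcal D(\omega_j,s_0)$. In the norm $|A_\omega\cdot|$, the set $\mathcal D(\omega_j,s_0/20)$ contains a ball of radius $s_0/40$ and lies within $3s_0$ of $\omega$. By disjointness, each point belongs to at most $120^d$ of the sets $\mathcal D(\omega_j,s_0)$.

*Partition of unity.* Fix $\zeta\in C_c^\infty(\{|u|<s_0\})$ with values in $[0,1]$, equal to $1$ on $\{|u|\le s_0/2\}$. Put
$$\zeta_j(\omega)=\zeta(A_j(\omega-\omega_j)),\qquad\Theta_j=\zeta_j\prod_{i<j}(1-\zeta_i).$$
Then $\sum_j\Theta_j=1$ on $\Omega$. When the supports of $\zeta_i$ and $\zeta_j$ meet, $\|A_iA_j^{-1}\|\le4$. Together with bounded overlap, this bounds each derivative of $\Theta_j$ uniformly in the coordinate $u=A_j(\omega-\omega_j)$. The same holds for $m(h\omega)$, because $h\|A_j^{-1}\|\le C$.

*Inversion.* Define $m_j(\omega)=m(h\omega)\Theta_j(\omega)/W_j(\omega)$ on $\mathcal D(\omega_j,s_0)$, and zero elsewhere. By Lemma 5.3,
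$$m_j(\omega)=\frac{F_j(A_j(\omega-\omega_j))}{p(v_j)\det A_j},$$
where $F_j$ is supported in $\{|u|<s_0\}$ and has uniformly bounded derivatives up to order $d+1$. The Fourier transform of $F_j$ thus has bounded $L^1$ norm. That norm is unchanged by an invertible affine change of the variable of $F_j$. Hence $m_j(\omega)=\int k_j(y)e^{i\omega\cdot y}dy$, where, by Lemma 5.2(b),
$$\|k_j\|_1\le\frac{C}{p(v_j)\det A_j}\le\frac{Ch^{-\alpha}}{\det A_j}.$$
Set
$$w(\xi,t)=\chi(t)\sum_jk_j(\xi+tv_j).$$
The left side of (1) is then $\sum_jm_j(\omega)W_j(\omega)=m(h\omega)$. By (10), $\|w\|_1\le Ch^{-d-\alpha}$. The symmetry of $m$ shows that $\bar w$ also solves (1), so we may take the real part.

*Sharpness.* Choose a Schwartz function $\varphi$ with $m(D)\varphi(0)=1$ whose Fourier transform vanishes near the origin. All its moments vanish. Let $F(x)=\varphi(x/h)$. Fourier inversion and (1) give $\iint w\,g_F=1$ for any integrable solution $w$. On the other hand,
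$$g_F(\xi,t)=(h/t)^d\int\varphi(z)\,p\big((hz-\xi)/t\big)\,dz.$$
Subtracting the polynomial from (W2) shows that $|g_F|\le Ch^{d+\alpha}$ for $t\in[1,2]$. Hence $\|w\|_1\ge ch^{-d-\alpha}$. ∎

### A.2 Proof: Optimal Simple Regret

**Proof of Lemma 5.5.** (a) For $s<\nu$, the field $(1-\Delta)^{s/2}(f-f_h)$ is stationary Gaussian with variance $O(h^{2\nu-2s})$. Its $L^q(\mathbb T^d)$ norm is therefore $O_{\mathbb P}(h^{\nu-s})$ for every finite $q$. Take $s=\nu-\gamma>2$ and $q$ large, and apply Sobolev embedding. The same argument applies to $f-f_\circ$. Applied to $f$ with $2+\gamma<s<\nu$, it gives the Hölder claim.

(b) Let $e(x)=(\cos2\pi x_l,\sin2\pi x_l)_{l\le d}$. Write $f=F+Z\cdot e$, where $Z$ has a density on $\mathbb R^{2d}$ and is independent of $F$. The function $\mathcal M(z)=\max_x(F(x)+z\cdot e(x))$ is convex and Lipschitz, and $e(x_*)$ is a subgradient at $Z$.

By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. Combined with the Lipschitz bound, this gives an almost surely finite $\Gamma>0$ such that
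$$f(x)+u\cdot e(x)\le\mathcal M(Z+u)\le f(x_*)+u\cdot e(x_*)+\Gamma|u|^2$$
for all $x$ and $u$. Taking $u=(e(x)-e(x_*))/(2\Gamma)$ yields
$$r_f(x)\ge\frac{|e(x)-e(x_*)|^2}{4\Gamma}\ge\frac{|x-x_*|^2}{\Gamma}.$$
For $h\le1/(2\pi)$ the same argument applies to $f_\circ$. Its maximizer is thus unique, and uniform by stationarity.

(c) By (b), $\nabla^2f(x_*)$ is negative definite and $x_*$ is the only maximizer. Hence there is a random ball about $x_*$ on which every $F$ sufficiently $C^2$-close to $f$ is strongly concave, with a modulus depending only on $f$, and which contains all maximizers of $F$. Apply strong concavity of $F_2$ between $x_{F_1}$ and $x_{F_2}$, and use $\nabla F_1(x_{F_1})=0$.

(d) The fields $f-f_\circ$ and $f_h-f_\circ$ contain only frequencies above $1/h$, so they are independent of $x_\circ$. Their gradients at $x_\circ$ have second moment $O(h^{2\nu-2})$. Apply (c) with $F_1=f_\circ$. ∎

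**Proof of Lemma 5.6.** The functions $\Phi$ in (4) are Schwartz uniformly in $\vartheta$, with spectrum in $\{\omega:2<|\omega_l|<5\text{ for all }l\}$. So $b$ has $O(h^{-d})$ nonzero Fourier coefficients, each of size $O(\eta h^{\nu+d})$, at frequencies $2/h<|\omega|<5\sqrt d/h$. It follows that
$$\|b\|_{\mathcal H}^2:=\sum_\omega|\hat b(\omega)|^2/S(\omega)\le C\eta^2,\qquad\|b\|_{C^2}\le C\eta h^{\nu-2}.$$
Given $f_\circ$, the function $b$ is a deterministic Cameron–Martin shift of $f-f_\circ$. By Pinsker's inequality, the laws of $f$ and $f+b$ are at total variation distance at most $\|b\|_{\mathcal H}/2$. Choose $\eta_0$ so that this is at most $0.1$.

*Separation.* We have $\varphi_0(0)=\pi$ and $|\varphi_\vartheta'(0)|=(\pi^2+|\phi''(0)|)|\sin\vartheta|$. By Lemma 5.5, there is a constant $C_1$ such that, for small $h$, the following hold together with probability at least $0.95$:

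- $|\sin\vartheta|\ge0.01$.
- The Hessians of $f$ and $f+b$ have norm at most $C_1$ everywhere.
- Every $x$ with $r_f(x)\le h^{2\nu-2}$ satisfies $|x-x_\circ|\le C_1h^{\nu-1}$.

Since $h^{\nu-1}=o(h)$, every such $x$ has $|\partial_1b(x)|\ge0.01\,\eta h^{\nu-1}$ once $h$ is small. A periodic $F$ with Hessian bounded by $C_1$ satisfies $|\nabla F(x)|^2\le2C_1r_F(x)$, as one gradient step shows. Therefore
$$|\nabla b(x)|^2\le4C_1\big(r_f(x)+r_{f+b}(x)\big).$$
Fix $c_0<\min(1,10^{-4}/(8C_1))$ and put $\varepsilon=c_0\eta^2h^{2\nu-2}$. On the event above, no point is $\varepsilon$-optimal for both $f$ and $f+b$.

*Change of measure.* Let $\mathbb Q$ be the joint law of $f$, the history and $\hat x$ when $f$ is drawn from the prior but the policy interacts with $f+b$. The chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac1{2\sigma^2}\mathbb E\sum_tg_b(a_t)^2\le\frac1{50},$$
so $\mathbb P$ and $\mathbb Q$ are at total variation distance at most $0.1$.

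Let $s=\mathbb P(r_f(\hat x)\le\varepsilon)$. Comparing the laws of $f$ and $f+b$ gives $\mathbb Q(r_{f+b}(\hat x)\le\varepsilon)\ge s-0.1$. Hence $\mathbb P(r_{f+b}(\hat x)\le\varepsilon)\ge s-0.2$. Separation gives $2s-0.2\le1.05$, so $s<2/3$. ∎

**Proof of Theorem 5.7.** Let $h=h_B$, which tends to zero as $B\to\infty$.

*Upper bound.* Condition on $f$. By (2), each of the $O(k^{-d})$ Fourier coefficients of $\tilde f$ is unbiased for the corresponding coefficient of $f_k$. Its standard deviation is at most $Ck^{-\beta}n_0^{-1/2}(\|f\|_\infty+\sigma)$. Since $n_0\ge ch^{-2\nu}$,
$$\|\tilde f-f_k\|_{C^2}=O_{\mathbb P}(k^{-d-\beta-2}h^\nu)=O_{\mathbb P}(h^{\nu-1}).$$
Write $e_j=|x_j-x_h|$. Lemma 5.5 now gives
$$\|\tilde f-f\|_{C^2}=O_{\mathbb P}(h^{\theta\gamma}),\qquad e_0=O_{\mathbb P}(h^{\theta\gamma}),\qquad\|H^{-1}\|=O_{\mathbb P}(1).$$

By (3) and the choice of $\delta$, we have $n\ge c(\delta/h)^{2\beta}h^{-2\nu}$. Applying (2) conditionally on $f$ and the past gives $G_j-\nabla f_h(x_j)=O_{\mathbb P}(h^{\nu-1})$. Let $H_j$ be the average of $\nabla^2f_h$ along the segment from $x_h$ to $x_j$. Then
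$$x_{j+1}-x_h=H^{-1}\big[(H-H_j)(x_j-x_h)-(G_j-\nabla f_h(x_j))\big].$$
If $e_j=O_{\mathbb P}(h^{\theta\gamma})$, the $C^2$ bounds and the Hölder continuity of $\nabla^2f$ give $\|H-H_j\|=O_{\mathbb P}(h^{\theta\gamma^2})$. Induction over the fixed number of steps yields
$$e_j=O_{\mathbb P}\big(h^{\theta\gamma+j\theta\gamma^2}+h^{\nu-1}\big).$$
By the choice of $J$ and Lemma 5.5(d), $|x_J-x_*|=O_{\mathbb P}(h^{\nu-1})$. Since $f\in C^2$ and $\nabla f(x_*)=0$, the regret is $O_{\mathbb P}(h^{2\nu-2})$.

*Lower bound.* Put $p^{\rm per}(x)=\sum_{n\in\mathbb Z^d}p(x+n/\delta)$. A change of variables gives
$$g_b(\xi,\delta)=\eta h^\nu(h/\delta)^d\int\Phi(z)\,p^{\rm per}\Big(\frac{x_\circ-\xi+hz}{\delta}\Big)dz.\tag{11}$$
In (W2), $P_x=0$ whenever $x\notin K$. For $\delta\le2$, only boundedly many of the points $x+n/\delta$ lie in $K$. So $p^{\rm per}$ satisfies (W2) with a uniform constant. All moments of $\Phi$ vanish, and (11) gives $|g_b|\le C\eta h^\nu(h/\delta)^\beta$. Also $|g_b|\le\|b\|_\infty\le C\eta h^\nu$. Every query therefore satisfies
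$$\frac{g_b(\xi,\delta)^2}{\lambda(\delta)}\le\frac{C\eta^2h^{2\nu}}{\lambda(\delta)\max(1,\delta/h)^{2\beta}}\le\frac{C\eta^2h^{2\nu}}{\bar\lambda(h)}.$$
The budget constraint and (3) give $\sum_tg_b(a_t)^2\le C\eta^2$. Lemma 5.6 applies with a small fixed $\eta$.

The two explicit rates follow from $\bar\lambda(h)=h^{-\min(\tau,2\beta)}$ in the power model and $\bar\lambda(h)=h^{-2\beta}$ in the coarse model. ∎

### A.3 Proof: Regret of Restricted Policies

**Proof of Theorem 5.8.** Take dyadic $h\asymp B^{-1/(2\nu+\tau)}$. By Lemma 5.6 with small fixed $\eta$, it suffices to show that $g_b^2/\lambda(\delta)\le C\eta^2h^{2\nu+\tau}$ for every allowed query.

(a) The function $b$ is a product of functions of the separate coordinates. Because $1/h$ is even, its first factor is a multiple of
$$\frac{d}{dx_1}\Big[\sin(\pi x_1/h)\sum_{n\in\mathbb Z}\phi\Big(\frac{x_1-x_{\circ,1}-n}{h}\Big)\Big].$$
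This integrates to zero between any two points of $h\mathbb Z$. So $g_b=0$ for every dyadic cell of side at least $h$. Smaller cells cost at least $h^{-\tau}$ and have $|g_b|\le C\eta h^\nu$.

(b) The Fourier coefficients of $b$ have absolute sum at most $C\eta h^\nu$ and lie at frequencies above $2/h$. A Gaussian window therefore gives $g_b^2\le C\eta^2h^{2\nu}e^{-4\delta^2/h^2}$. Now use $1/\lambda(\delta)\le\delta^\tau$ and $\delta^\tau e^{-4\delta^2/h^2}\le Ch^\tau$.

In the coarse model, take dyadic $h$ with $1<h\sqrt{\log T}\le2$. The same estimate gives $\sum_tg_b(a_t)^2\le C\eta^2Te^{-4/h^2}\le C\eta^2$, and Lemma 5.6 applies again. ∎

**Proof of Theorem 5.9.** Let $\rho(a)$ be the torus distance from $x_\circ$ to $\xi+\delta\partial K$. In (11), the factor involving $p^{\rm per}$ is bounded, and it is constant on $\{|z|<\rho(a)/h\}$. Since $\int\Phi=0$ and $\Phi$ decays rapidly,
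$$g_b(a)^2\le C\eta^2h^{2\nu+2d}\,(1+\rho(a)/h)^{-2}.\tag{12}$$

(a) Take $\eta=\eta_0$ and $h=2^jh_T$. Fix $j$ so large that $\mathbb P(r_T>c_0\eta_0^2h^{2\nu-2})<1/3$ for all large $T$. The hypothesis of Lemma 5.6 must then fail, so (12) gives
$$\mathbb E\sum_t(1+\rho(a_t)/h)^{-2}\ge cT.$$
Choose $C'$ with $(1+C')^{-2}\le c/2$. In expectation, at least $cT/2$ queries have $\rho(a_t)\le C'h$. By Lemma 5.5(d), $\mathbb P(|x_\circ-x_*|>h)\to0$. Replacing $x_\circ$ by $x_*$ and $C'$ by $C'+1$ therefore loses only $o(T)$.

(b) *Lower bounds.* A non-adaptive design is independent of the uniform point $x_\circ$. For $s\le1$ and $\delta\in[1,2]$, the $s$-neighborhood of $\delta\partial K$ has volume at most $Cs$, by convexity. Thus $\mathbb P(\rho(a_t)\le s)\le Cs$, which gives $\mathbb E(1+\rho(a_t)/h)^{-2}\le Ch$. By (12),
$$\mathbb E\sum_tg_b(a_t)^2\le C\eta^2Th^{2\nu+2d+1}.$$
For an axis-parallel cube, $g_b$ factors over the coordinates, and the coordinates of $x_\circ$ are independent. Applying the one-dimensional estimate to each factor improves the bound to $C\eta^2Th^{2\nu+3d}$. Both claims follow from Lemma 5.6, with $h\asymp T^{-1/(2\nu+2d+1)}$ and $h\asymp T^{-1/(2\nu+3d)}$ respectively.

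*Upper bound for a ball.* The asymptotics of Bessel functions give
$$|\hat p(\omega)|\le C(1+|\omega|)^{-(d+1)/2},\qquad N(\omega):=\int_1^2|\hat p(t\omega)|^2dt\ge c(1+|\omega|)^{-d-1}.$$
Draw the queries independently and uniformly from $[0,1)^d\times[1,2]$. Put $h=T^{-1/(2\nu+2d+1)}$ and
$$F(x)=\frac1T\sum_tz_t\,G(x-\xi_t,\delta_t),\qquad G(x,\delta)=\sum_{\omega\in2\pi\mathbb Z^d}\frac{\psi(h\omega)\,\overline{\hat p(\delta\omega)}}{N(\omega)}\,e^{i\omega\cdot x}.$$
Then $\mathbb E[F\mid f]=f_h$.

Let $\mu$ be a multiplier with $|\mu(\omega)|\le(1+|\omega|)^s$, where $s\ge0$. By Parseval, $\mu(D)G$ has $L^2$ norm at most $Ch^{-s-d-1/2}$ on $\mathbb T^d\times[1,2]$. By the triangle inequality, its supremum is at most $Ch^{-s-(3d+1)/2}$. For $q\ge4$ and every $x$, Rosenthal's moment inequality bounds the $L^q$ norm of $\mu(D)(F-f_h)(x)$, conditionally on $f$, by
$$C_q(\|f\|_\infty+\sigma)\,h^{-s-d-1/2}\big(T^{-1/2}+T^{1/q-1}h^{-d/2}\big)\le C_q(\|f\|_\infty+\sigma)\,h^{\nu-s}.$$
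Taking $s=\nu-\gamma$ and using Sobolev embedding gives $\|F-f_h\|_{C^2}\to0$ in probability. Taking $s=1$ at the point $x_h$, which is determined by $f$, gives $\nabla(F-f_h)(x_h)=O_{\mathbb P}(h^{\nu-1})$. By Lemma 5.5(c) and (d), a maximizer of $F$ lies within $O_{\mathbb P}(h^{\nu-1})$ of $x_*$. Its regret is therefore $O_{\mathbb P}(h^{2\nu-2})$. ∎
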